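\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\begin{document}

\title{From convex sets to the sphere:\\ Which constraints have a benign parametrization?}
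\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hadamard parametrization maps the unit sphere onto the simplex without creating spurious second-order stationary points. We determine which compact convex semialgebraic sets can be parametrized by a sphere with this property. A twice continuously differentiable parametrization exists if and only if the normal cones of the set are described by linear matrix inequalities of bounded size. An infinitely differentiable one exists if and only if these inequalities can be chosen so that their squared violation is at most the optimality gap. Both conditions are checked one point at a time, and when they fail, no manifold of any dimension will do. Every compact set defined by convex polynomial inequalities with a Slater point qualifies, however degenerate its constraints. In dimension at least two, the $\ell_p$ ball has an infinitely differentiable parametrization of this kind exactly when $p=1$ or $p\ge 4/3$, and its nonnegative part exactly when $p=1$ or $p\ge2$.
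\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\cC\subset\R^n$ be a compact convex set with more than one point, let $f$ be twice continuously differentiable, and consider
\begin{equation}
\operatorname*{minimize}_{x\in\cC} f(x). \tag{$\mathrm{P_a}$}\label{Pa}
\end{equation}
When $\cC$ is the standard simplex $\Delta_n$, \citet{LMY} remove the inequality constraints by writing $x=z\odot z$, with $z$ on the unit sphere and $\odot$ the entrywise product. They prove that this is harmless: for convex $f$, every second-order stationary point on the sphere gives a global minimizer on the simplex. Since the sphere is compact, standard Riemannian methods find such points.

The substitution makes sense for any $C^2$ map $\varphi$ from a manifold $\cM$ onto $\cC$. We call such a map a \emph{parametrization}. It turns \eqref{Pa} into
\begin{equation}
\operatorname*{minimize}_{z\in\cM}\ \{g(z):=f(\varphi(z))\}. \tag{$\mathrm{P_b}$}\label{Pb}
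\end{equation}
We say $\varphi$ is \emph{benign} if, for every $f$, it sends each second-order stationary point of \eqref{Pb} to a first-order KKT point of \eqref{Pa}. Benign parametrizations are known for several families of sets. This paper asks which sets have one.

The answer is phrased in terms of the optimality gap of a point $x\in\cC$ for a linear objective $w$,
\[
\gap(x,w):=\ip{w}{x}-\min_{x'\in\cC}\ip{w}{x'},
\]
and the violation $\lambda(Q):=\max\{0,-\lambda_{\min}(Q)\}$ of a matrix inequality $Q\succeq0$.

\begin{theorem*}[informally stated]
Let $\cC$ be semialgebraic. It has a benign $C^2$ parametrization by a sphere if and only if, for each $x\in\cC$, there is a symmetric matrix $Q_x(w)$, linear in $w$ and of bounded size, with
\[
Q_x(w)\succeq0\iff \gap(x,w)=0 .
\]
It has a benign $C^\infty$ parametrization by a sphere if and only if one can also arrange that
\[
\lambda(Q_x(w))^2\le\gap(x,w)\qquad\text{for all unit vectors } w.
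\]
Allowing other manifolds, compact or not, gives no further sets.
\end{theorem*}

Necessity follows from Taylor's theorem. Most of the work is in the converse. The hypothesis concerns each point of $\cC$ separately and asks for no continuity in $x$. The conclusion is a single map on a compact manifold, all of whose critical points must be controlled for all objectives at once.

The criterion is easy to apply. It holds for convex polynomial constraints under Slater's condition, with no linear independence assumption (Corollary~\ref{cor:slater}). It also produces the sharp thresholds in Table~\ref{tab:lp}. The $\ell_1$ ball and the $\ell_{4/3}$ ball are benign smooth images of spheres, while no $\ell_p$ ball between them is a benign smooth image of any manifold.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $C^2$ & $C^{2,1}$ & $C^4$ or $C^\infty$\\
\midrule
$\{x:\|x\|_p\le1\}$, and the Schatten $p$-norm ball & all $p$ & $p\ge 6/5$ & $p\ge4/3$\\
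$\{x\ge0:\|x\|_p\le1\}$ & all $p$ & $p\ge3/2$ & $p\ge2$\\
\bottomrule
\end{tabular}
\caption{The exponents $p\in(1,\infty)$ for which a benign parametrization of the given class exists ($n\ge2$).}
\label{tab:lp}
\end{table}

With any finite number of derivatives in place of $C^\infty$, the parametrization can be chosen so that perturbed Riemannian gradient descent reaches accuracy $\eta$ in a number of steps polynomial in $1/\eta$ (Section~\ref{sec:prgd}). These are existence results: we do not control the dimension of the sphere or the constants. For non-convex $f$ we obtain first-order KKT points, whereas on the simplex \citet{LMY} also obtain a second-order condition.

\paragraph{Notation}
We write $[x]_i$ for the entries of $x$, $\|\cdot\|$ for the Euclidean norm, and $\Sp_m$ for the unit sphere of $\R^{m+1}$. Manifolds have a fixed finite dimension and no boundary, and may be disconnected. \emph{Smooth} means $C^\infty$, and $C^{2,1}$ means that the second derivatives are locally Lipschitz. For $m\ge n$, the map $\pi:\Sp_m\to\R^n$ keeps the first $n$ coordinates. The letters $c$ and $K$ denote positive constants that may change from line to line.

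\paragraph{Semialgebraic tools}
A set is semialgebraic if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. A map is semialgebraic if its graph is. We use the Tarski--Seidenberg theorem freely, along with the following facts.
\begin{description}
\item[(A1)] A semialgebraic family of nonempty sets has a semialgebraic selection. The selection is continuous on each of finitely many locally closed semialgebraic cells that partition its domain \citep[Chapters 3 and 6]{vdD}.
\item[(A2)] A continuous semialgebraic map into $\R^m$, defined on a closed semialgebraic subset of a locally closed semialgebraic set, has a continuous semialgebraic extension to the whole set \citep[Section 2.6]{BCR}.
\item[(A3)] (\L ojasiewicz) If $u,v\ge0$ are continuous semialgebraic functions on a compact set and $u$ vanishes wherever $v$ does, then $u^a\le Kv$ for some integer $a$ \citep[Section 2.6]{BCR}.
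\item[(A4)] (Hironaka) Every compact semialgebraic set is the image of a compact real analytic manifold under an analytic map \citep[Theorem 0.1]{BM}.
\end{description}

\section{Prior and Related Work}
\label{sec:prior}

\paragraph{Hadamard parametrization}
Besides $\Delta_n$, \citet{LMY} treat the unit simplex, weighted simplices and the $\ell_1$ ball. \citet{Kumar} consider products of simplices, and \citet{DW} study squared slack variables for general inequalities. Squaring yields a manifold when the active constraints are linearly independent. \citet{TT} drop this assumption for polyhedra, and work on a singular variety instead of a manifold. The matrix analogue of squaring is the factorization of \citet{BuMo}, whose landscape is analyzed under a similar regularity assumption by \citet{BVB}.

\paragraph{General parametrizations}
The closest work is that of \citet{LKB}, who call benign parametrizations ``$2\Rightarrow1$'' lifts. They characterize when a \emph{given} map has this property, construct such maps as fiber products under a constant rank hypothesis, and ask which sets are obstructed from having one. Theorem~\ref{thm:main} answers that question for compact convex semialgebraic sets. Testing optimality along curves whose image has zero velocity, as in Definition~\ref{def:stable}, is one of their sufficient conditions.

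\paragraph{Spare atoms}
We represent a point as a convex combination of more atoms than it needs, and use an unused atom to make progress. This idea is well known in low-rank optimization and neural networks \citep{Journee,HV,Venturi}. For general atoms it gives non-increasing escape paths, which may begin on a plateau of second-order stationary points. The new ingredients in Section~\ref{sec:construct} are two small terms that remove the plateaus.

\paragraph{Norm penalties}
Product parametrizations $x=u\odot v$ of $\ell_p$ penalties appear in \citet{Hoff} and \citet{PP}. One pairs $|v|^2$ with $|u|^{2p/(2-p)}$, and the latter exponent equals $3$ at $p=6/5$ and $4$ at $p=4/3$. Table~\ref{tab:lp} shows that these two values are barriers for all parametrizations of the ball.

\paragraph{Convex lifts}
Sets described by a linear matrix inequality are called spectrahedral \citep{RG,HeVi}. Which convex sets are projections of such sets is a well-studied question \citep{GPT,Scheiderer}. Our question has a different answer. For example, the $\ell_{5/4}$ ball is second-order cone representable \citep{BTN}, but has no benign smooth parametrization.

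\section{Riemannian Optimization}
\label{sec:riem}

A point $z\in\cM$ is \emph{second-order stationary} for $g$ if $\grad g(z)=0$ and $\Hess g(z)\succeq0$. Equivalently, $(g\circ\gamma)'(0)=0$ and $(g\circ\gamma)''(0)\ge0$ for every smooth curve $\gamma$ with $\gamma(0)=z$. The following weaker notion does not involve the Hessian of $f$.

\begin{definition}\label{def:stable}
Let $\varphi:\cM\to\R^n$ be $C^2$ and let $w\in\R^n$. A point $z$ is \emph{$w$-stable} if every smooth curve $\gamma$ with $\gamma(0)=z$ satisfies
\[
\ip{w}{(\varphi\circ\gamma)'(0)}=0,\qquad\text{and}\qquad \ip{w}{(\varphi\circ\gamma)''(0)}\ge0\ \text{ whenever }\ (\varphi\circ\gamma)'(0)=0 .
\]
We call $\varphi$ \emph{strongly benign} if $\varphi(\cM)\subset\cC$ and $\gap(\varphi(z),w)=0$ whenever $\|w\|=1$ and $z$ is $w$-stable.
\end{definition}

Five elementary rules are proved in Appendix~\ref{app:calculus}.
\begin{description}
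\item[(S1)] A second-order stationary point $z$ of $f\circ\varphi$ is $\nabla f(\varphi(z))$-stable.
\item[(S2)] A point remains $w$-stable if we restrict $\varphi$ to a submanifold through it, add a constant vector to $\varphi$, or multiply $\varphi$ by a positive constant.
\item[(S3)] Suppose $\varphi(s)=\Phi(s\odot s)$ near a $w$-stable point $s\in\Sp_{k-1}$, where $\Phi$ is $C^2$. Put $\theta=s\odot s$. Then $\ip{w}{D\Phi(\theta)[\theta'-\theta]}\ge0$ for all $\theta'\in\Delta_k$.
\item[(S4)] If $m\ge n$ and $\|w\|=1$, then no point other than $(-w,0)$ is $w$-stable for $\pi:\Sp_m\to\R^n$.
\item[(S5)] A strongly benign map on a compact manifold is onto $\cC$ and is a benign parametrization.
\end{description}

\section{Landscape Analysis}
\label{sec:landscape}

\paragraph{KKT conditions on $x^\star$}
A point $x^\star\in\cC$ is a \emph{first-order KKT point} of \eqref{Pa} if $\nabla f(x^\star)$ lies in the inner normal cone
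\[
\cN(x^\star):=\{w:\gap(x^\star,w)=0\}.
\]
For convex $f$ we have $f(x)-\min_{\cC}f\le\gap(x,\nabla f(x))$, so these points are the global minimizers.

\paragraph{Certificates}
A \emph{certificate of size $N$} at $x\in\cC$ is a linear map $Q$ from $\R^n$ to the symmetric $N\times N$ matrices with $\cN(x)=\{w:Q(w)\succeq0\}$. For an integer $a\ge2$, it has \emph{order $a$} if
\begin{equation}\label{eq:order}
\lambda(Q(w))^a\le\gap(x,w)\qquad\text{whenever }\|w\|=1 .
\end{equation}
A constant factor in \eqref{eq:order} can always be removed by rescaling $Q$. On the simplex, $Q(w)=\diag(w)-\ip{w}{x}I$ satisfies $\lambda(Q(w))=\gap(x,w)$, so it gives a certificate of every order. To the order $a$ we attach the exponent
\[
r:=\frac{2a}{a-1}\in(2,4],\qquad\text{so that}\qquad \frac1a+\frac2r=1 .
\]

\paragraph{Normalization}
The existence of certificates and of benign parametrizations is unaffected by translating $\cC$, dilating it, or passing to its affine hull. In the constructions we therefore assume that $\cC$ contains the unit ball. Then
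\begin{equation}\label{eq:norm}
\gap(x,w)=\ip{w}{x}+h(w),\qquad\text{where } h(w):=-\min_{\cC}\ip{w}{\cdot}\ge1\text{ for }\|w\|=1 .
\end{equation}

Our two main results follow. The second does not require $\cC$ to be semialgebraic.

\begin{theorem}\label{thm:main}
For a compact convex semialgebraic set $\cC$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There is a $C^4$ map $\varphi$ from some manifold onto $\cC$ such that each $x\in\cC$ has at least one preimage that is second-order stationary for $\ip{w}{\varphi}$ only when $w\in\cN(x)$.
\item There is an $N$ such that each $x\in\cC$ has a certificate of size $N$ and order $2$.
\item $\cC$ has a benign $C^\infty$ parametrization by a sphere.
\end{enumerate}
The equivalence also holds with $C^{2,1}$ in (a) and (c) and order $3$ in (b). It also holds with $C^2$ in (a) and (c) and no condition on the order in (b).
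\end{theorem}

\begin{definition}
A \emph{smooth family of order $a$} for $\cC$ consists of a compact manifold $Y$ and smooth maps $y\mapsto x(y)$ and $y\mapsto Q_y$ on $Y$, such that $\conv x(Y)=\cC$ and each $Q_y$ is a certificate of order $a$ at $x(y)$.
\end{definition}

\begin{theorem}\label{thm:family}
A compact convex set with a smooth family of order $a$ has a benign parametrization by a sphere. The parametrization is $C^\infty$ if $a=2$, $C^{2,1}$ if $a=3$, and $C^2$ for every $a$.
\end{theorem}

Theorem~\ref{thm:family} is proved in Section~\ref{sec:construct}. Two lemmas reduce Theorem~\ref{thm:main} to it. The first holds for every compact convex set. Its order $3$ case is the usual cubic bound on the decrease along negative curvature \citep{NP}.

\begin{lemma}\label{lem:necessary}
Let $\varphi:\cM\to\cC$ be $C^2$ and let $x=\varphi(z)$. Suppose that $z$ is second-order stationary for $\ip{w}{\varphi}$ only when $w\in\cN(x)$. Then $x$ has a certificate of size $\dim\cM+1$. It can be taken of order $3$ if $\varphi$ is $C^{2,1}$, and of order $2$ if $\varphi$ is $C^4$.
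\end{lemma}

\begin{proof}
Take local coordinates $u$, $\|u\|\le t_0$, centered at $z$. Put $G_w(u)=\gap(\varphi(u),w)\ge0$ and
\begin{equation}\label{eq:border}
Q(w)=\begin{bmatrix}0&\nabla G_w(0)^\top\\ \nabla G_w(0)&\nabla^2G_w(0)\end{bmatrix}.
\end{equation}
This matrix is linear in $w$. It is positive semidefinite exactly when $z$ is second-order stationary for $\ip{w}{\varphi}$, and by hypothesis this implies $w\in\cN(x)$. Conversely, if $w\in\cN(x)$ then $0$ minimizes $G_w$, so $Q(w)\succeq0$. Thus $Q$ is a certificate.

Let $(a,r)=(3,3)$ if $\varphi$ is $C^{2,1}$, and $(a,r)=(2,4)$ if $\varphi$ is $C^4$. Fix a unit vector $w$ with $\mu:=\gap(x,w)>0$, and note that $\mu\le D:=\operatorname{diam}\cC$. Taylor's theorem gives, with $K$ independent of $w$,
\[
0\le G_w(u)\le\mu+\ip{\nabla G_w(0)}{u}+K\|u\|^2,\qquad
0\le G_w(u)+G_w(-u)\le2\mu+u^\top\nabla^2G_w(0)u+K\|u\|^r .
\]
In the second bound the terms of odd degree have cancelled. Hence, for $0<t\le t_0$,
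\[
\|\nabla G_w(0)\|\le\mu/t+Kt,\qquad \lambda(\nabla^2G_w(0))\le2\mu/t^2+Kt^{r-2}.
\]
Take $t=t_0(\mu/D)^{1/2}$ in the first inequality and $t=t_0(\mu/D)^{1/r}$ in the second. We obtain
\[
\lambda(Q(w))\le\|\nabla G_w(0)\|+\lambda(\nabla^2G_w(0))\le K\mu^{1/a},
\]
and rescaling $Q$ gives \eqref{eq:order}.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $\cC$ be semialgebraic, and suppose each of its points has a certificate of size $N$. Then $\cC$ has a smooth family of some order. If the certificates have order $a$, it has a smooth family of order $a$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:norm}. By (A1), choose certificates $Q_x$ of norm at most one, and of order $a$ if that is assumed, that depend semialgebraically on $x$. They depend continuously on $x$ in each of finitely many locally closed cells partitioning $\cC$.

Fix a cell $S$. Its frontier $\overline S\setminus S$ is closed. Define
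\[
P_x=\min\{1,\dist(x,\overline S\setminus S)\}\,Q_x\quad (x\in S),\qquad P_x=0\quad(x\in\overline S\setminus S).
\]
Then $P$ is continuous on $\overline S$, and $P_x$ is a positive multiple of $Q_x$ for $x\in S$. If the certificates have order $a$, then
\begin{equation}\label{eq:cell}
\lambda(P_x(w))\le\gap(x,w)^{1/a}\qquad(x\in\overline S,\ \|w\|=1).
\end{equation}
If no order is assumed, $\lambda(P_x(w))$ still vanishes wherever the gap does. By (A3), after rescaling $P$, inequality \eqref{eq:cell} holds for some $a$, which we take to be the same for all cells.

Extend $P$ to $\cC$ by (A2). The extension may violate \eqref{eq:cell}, by at most
\[
\omega(x):=\max_{\|w\|=1}\max\{0,\ \lambda(P_x(w))-\gap(x,w)^{1/a}\}.
\]
The function $\omega$ is continuous and semialgebraic, and it vanishes on $\overline S$. We repair the violation by setting
\[
P^S_x(w):=P_x(w)-\omega(x)\ip{w}{x}I .
\]
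For unit $w$, \eqref{eq:norm} gives $-\ip{w}{x}\ge1-\gap(x,w)$. Therefore, for every $x\in\cC$,
\begin{equation}\label{eq:repaired}
\lambda(P^S_x(w))\le\gap(x,w)^{1/a}+\omega(x)\gap(x,w)\le K\gap(x,w)^{1/a}.
\end{equation}

Let $\widetilde Q_x$ be block diagonal, with one block $P_x^S/K$ for each cell. By \eqref{eq:repaired} it satisfies \eqref{eq:order}, and in particular $\widetilde Q_x(w)\succeq0$ on $\cN(x)$. Conversely, if $\widetilde Q_x(w)\succeq0$, the block of the cell containing $x$ shows that $Q_x(w)\succeq0$, so $w\in\cN(x)$. Thus $\widetilde Q_x$ is a certificate of order $a$ that depends continuously on $x$. The set $\{(x,\widetilde Q_x):x\in\cC\}$ is compact and semialgebraic, and (A4) parametrizes it by a compact manifold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each of the three versions, (c) implies (a) by taking $f$ linear, and (a) implies (b) by Lemma~\ref{lem:necessary}. Lemma~\ref{lem:glue} and Theorem~\ref{thm:family} show that (b) implies (c).
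\end{proof}

\begin{remark}
For $a=2$, Theorem~\ref{thm:family} has a converse for every compact convex set. Given a benign smooth parametrization by a sphere $Y$, form \eqref{eq:border} at each point from the Riemannian gradient and Hessian, regarded as a vector and a matrix in the ambient space. In normal coordinates the constants in Lemma~\ref{lem:necessary} are uniform over $Y$, so after rescaling this is a smooth family of order $2$.
\end{remark}

We record two consequences.

\begin{corollary}\label{cor:slater}
Let $\cC=\{x:c_1(x)\le0,\dots,c_m(x)\le0\}$ be compact, where the $c_i$ are convex polynomials that are all negative at some point $x^\circ$. Then $\cC$ has a benign $C^\infty$ parametrization by a sphere.
\end{corollary}

\begin{proof}
By Slater's condition, $\cN(x)$ is the dual of the cone $\{v:\ip{\nabla c_i(x)}{v}\le0\text{ whenever }c_i(x)=0\}$. That cone is generated by unit vectors $v_1,\dots,v_N$, where $N$ can be taken to depend only on $m$ and $n$. So $Q(w)=\diag(\ip{w}{v_1},\dots,\ip{w}{v_N})$ is a certificate. For small $t>0$ we have $c_i(x+tv_j)\le Kt^2$ for all $i,j$. Averaging $x+tv_j$ with $x^\circ$, with weight $O(t^2)$ on $x^\circ$, gives a point of $\cC$. Hence $\gap(x,w)\ge t\lambda(Q(w))-Kt^2$ for unit $w$. Taking $t=c\lambda(Q(w))$ with $c$ small gives order $2$.
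\end{proof}

\begin{corollary}
Every compact convex semialgebraic set in $\R^2$ has a benign $C^2$ parametrization by a sphere. Such a set in $\R^3$ has one if and only if each of its three-dimensional normal cones is a hyperbolicity cone.
\end{corollary}

\begin{proof}
Closed convex cones of dimension at most two are polyhedral and have diagonal certificates of bounded size. Three-dimensional normal cones have disjoint interiors, so the points where they occur form a countable semialgebraic set, which is finite. A three-dimensional closed convex cone in $\R^3$ is spectrahedral if and only if it is a hyperbolicity cone \citep{HeVi,LPR}.
\end{proof}

\section{Constructing the Parametrization}
\label{sec:construct}

This section proves Theorem~\ref{thm:family}, under the normalization \eqref{eq:norm}.

The certificates first give a map into $\cC$, called an \emph{atom}, that behaves correctly in a rest position but may get trapped elsewhere. We take a convex combination of many atoms, with Hadamard-parametrized weights. Two small terms switch on as soon as some atom leaves its rest position. One forces most of the weights to vanish. The other steers an atom of weight zero to a near-optimal point, so that moving weight onto it decreases the objective. This gives a strongly benign map on a product of spheres, which we then transfer to a single sphere.

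\subsection{Atoms}

\begin{lemma}\label{lem:quad}
There are a sphere $Y=\Sp_m$ with $m\ge n$, a smooth map $x:Y\to\cC$ with $\conv x(Y)=\cC$, and homogeneous quadratic maps $q_y:\R^N\to\R^n$, smooth in $y$ and with $N\ge n$, such that:
\begin{enumerate}[label=(\roman*)]
\item $x(y)+q_y(u)\in(1+\|u\|^r)\,\cC$ for all $u$;
\item if $\ip{w}{q_y(u)}\ge0$ for all $u$, then $\gap(x(y),w)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(Y_0,x^0,Q)$ be the given smooth family, and define $q^0_y$ by $\ip{w}{q^0_y(u)}=u^\top Q_y(w)u$. It satisfies (ii). For a unit vector $w$, put $\mu=\gap(x^0(y),w)$. Young's inequality gives $\mu^{1/a}\|u\|^2\le\mu+\|u\|^r$, so
\[
\ip{w}{x^0(y)+q^0_y(u)}\ge-h(w)+\mu-\mu^{1/a}\|u\|^2\ge-(1+\|u\|^r)h(w).
\]
This holds for every unit $w$, which is (i).

To replace $Y_0$ by a sphere, embed it in a sphere $Y$ of large dimension. Let $y\mapsto\bar y$ be the retraction of a tubular neighborhood onto $Y_0$. Let $\chi:Y\to[0,1]$ be smooth and supported in that neighborhood, with $\chi^{-1}(1)=Y_0$. Introduce new variables $u',u''\in\R^n$ and put
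\[
x(y)=\chi(y)x^0(\bar y),\qquad q_y(u,u',u'')=\chi(y)q^0_{\bar y}(u)+(1-\chi(y))(u'\odot u'-u''\odot u'').
\]
The vector $u'\odot u'-u''\odot u''$ has norm at most $1+\|(u,u',u'')\|^r$, so (i) follows by convexity. Property (ii) is unchanged on $Y_0$. Off $Y_0$, its hypothesis forces $w=0$.
\end{proof}

For $\zeta\in\Sp_N$, let $\bar\zeta\in\R^N$ denote its first $N$ coordinates, and let $e=(0,\dots,0,1)$ be the rest position. Define the \emph{depth} $\delta$ and the \emph{atom} $\psi$ by
\[
\delta(\zeta)=\kappa\|\zeta-e\|^r,\qquad \psi(y,\zeta)=(1-2\delta(\zeta))\bigl(x(y)+\kappa q_y(\bar\zeta)\bigr).
\]
Here $\kappa\in(0,1)$ is fixed so small that
\begin{equation}\label{eq:small}
\delta(\zeta)\le\tfrac18\quad\text{and}\quad\|\psi(y,\zeta)-x(y)\|\le\tfrac18\qquad\text{for all }y,\zeta .
\end{equation}
Lemma~\ref{lem:quad}(i) with $u=\sqrt\kappa\,\bar\zeta$ gives $x(y)+\kappa q_y(\bar\zeta)\in(1+\delta)\cC$. Since $(1-2\delta)(1+\delta)\le1-\delta$, we have $\psi\in(1-\delta)\cC$. Thus $\psi$ takes values in $\cC$, and
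\begin{equation}\label{eq:depth}
\gap(\psi(y,\zeta),w)\ge\delta(\zeta)\qquad\text{for }\|w\|=1 .
\end{equation}
The function $\delta$ is $C^\infty$ if $a=2$, $C^{2,1}$ if $a=3$, and always $C^2$. Everything else in the construction is smooth, which accounts for the regularity claimed in Theorem~\ref{thm:family}.

\subsection{Steering}

A near-optimal $y$ need not be selectable continuously in $w$. It is enough to have finitely many smooth guesses, one of which is always right.

\begin{lemma}\label{lem:guess}
There are smooth maps $T_1,\dots,T_{n+2}:\R^n\times(0,\infty)\to Y$ such that, for every $(w,\eps)$, some index $l$ satisfies $\gap(x(T_l(w,\eps)),w)<\eps$.
\end{lemma}

\begin{proof}
Remove a point $y_\infty$ from $Y$ and identify the rest with $\R^m$ by stereographic projection. For $y\in\R^m$ let $U_y=\{(w,\eps):\gap(x(y),w)<\eps\}$. These open sets cover $\R^n\times(0,\infty)$, because $\conv x(Y)=\cC$ and $x$ is continuous. The cover has a locally finite open refinement made of $n+2$ families $\mathcal V_1,\dots,\mathcal V_{n+2}$, each consisting of pairwise disjoint sets. Indeed, take a sufficiently fine triangulation, and group the open vertex stars of its barycentric subdivision by the dimension of the simplex whose barycenter is the vertex.

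For each member $V$ of the refinement choose $y_V$ with $V\subset U_{y_V}$. By shrinking the cover, choose smooth functions $\chi_V$ supported in $V$ such that the sets $\{\chi_V=1\}$ still cover. The maps $T_l=\sum_{V\in\mathcal V_l}\chi_Vy_V$, with sums taken in $\R^m$, have the required property.
\end{proof}

A parametrization cannot depend on $w$. However, at a stable point the direction of $w$ can be read off an auxiliary variable $\nu\in\Sp_n$, as in (S4). Define
\[
\Gamma_l(y,\nu,\eps)=\bigl(2+\ip{y}{T_l(-\pi(\nu),\eps)}\bigr)\,\pi(\nu),\qquad y\in Y,\ \nu\in\Sp_n,\ \eps>0 .
\]

\begin{lemma}\label{lem:steer}
Fix $\eps>0$ and a unit vector $w$. If $(y,\nu)$ is $w$-stable for $\Gamma_l(\cdot,\cdot,\eps)$, then $y=T_l(w,\eps)$.
\end{lemma}

\begin{proof}
Write $T=T_l(-\pi(\nu),\eps)$ and $\ip{w}{\Gamma_l}=uv$, where $u=2+\ip{y}{T}\ge1$ and $v=\ip{w}{\pi(\nu)}$. Since $T_l$ takes values in a unit sphere, its derivatives are orthogonal to $T$. Stationarity in $y$ gives $v=0$ or $y=\pm T$, and in both cases $v\,\partial_\nu u=0$. Stationarity in $\nu$ then gives $\partial_\nu v=0$, that is, $\nu=(\pm w,0)$. So $v\ne0$, and $y=\pm T$.

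Suppose $\nu=(w,0)$. Fix $y$ and follow $\nu(\tau)=(w\cos\tau,\sin\tau)$. At $\tau=0$ the velocity of $\pi(\nu)$ vanishes, and so does that of $\Gamma_l$. Also $u''=0$, because $y=\pm T$, and $v''=-1$. Thus $(uv)''=-u<0$, contradicting stability. Hence $\nu=(-w,0)$, $v=-1$ and $T=T_l(w,\eps)$.

Finally, suppose $y=-T$. Moving $y$ along a great circle gives $u'=0$ and $u''=1$. So $\Gamma_l$ has zero velocity and $(uv)''=-1$, again a contradiction.
\end{proof}

We use $k=(n+2)^2$ atoms. Assign to atom $j$ an index $l(j)$, using each of the $n+2$ indices $n+2$ times. Choose a function $\rho$, positive on $(0,1]$, such that each map
\[
E_j(y,\nu,\eps):=\rho(\eps)\,\Gamma_{l(j)}(y,\nu,\eps)
\]
extends smoothly by zero to $\eps\le0$ and satisfies
\begin{equation}\label{eq:E}
\|\partial_\eps E_j\|\le\frac1{8k},\qquad\text{and hence}\qquad\|E_j\|\le\frac{\eps}{8k},\qquad\text{for }0\le\eps\le1 .
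\end{equation}
To obtain $\rho$, take smooth functions $\rho_1,\rho_2,\ldots\ge0$, compactly supported in $(0,\infty)$, with no common zero in $(0,1]$. Scale $\rho_i$ so that every $\rho_i\Gamma_l$ has $C^i$ norm at most $2^{-i}/(8k)$, and put $\rho=\sum_i\rho_i$.

\subsection{A product of spheres}

The variables are $s\in\Sp_{k-1}$, $\nu_0\in\Sp_n$, and $(y_j,\zeta_j,\nu_j)\in Y\times\Sp_N\times\Sp_n$ for $j=1,\dots,k$. Put
\[
\theta=(\theta_1,\dots,\theta_k)=s\odot s,\qquad\psi_j=\psi(y_j,\zeta_j),\qquad\eps=\frac1{4k}\sum_{j=1}^k\delta(\zeta_j)\in[0,\tfrac1{32}],
\]
and define
\begin{equation}\label{eq:phi}
\varphi_1=(1-\eps)\sum_{j=1}^k\theta_j\psi_j+\frac\eps8\|\theta\|^2\,\pi(\nu_0)+\sum_{j=1}^kE_j(y_j,\nu_j,\eps).
\end{equation}

\begin{lemma}\label{lem:product}
The map $\varphi_1$ is strongly benign.
\end{lemma}

\begin{proof}
The last two terms of \eqref{eq:phi} have total norm at most $\eps/4$, so their sum lies in $\eps\cC$. Hence $\varphi_1$ takes values in $\cC$. Fix a unit vector $w$ and a $w$-stable point. Call atom $j$ \emph{active} if $\theta_j>0$, and \emph{idle} otherwise.

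\medskip\noindent\textbf{Case 1: $\eps=0$.}
Every $\zeta_j$ equals $e$, and $\varphi_1=\sum_j\theta_jx(y_j)$. Take an active $j$ and a unit vector $u\in\R^N$, and follow $\zeta_j(\tau)=(u\sin\tau,\cos\tau)$. Along this curve $\delta(\zeta_j)$ and $\eps$ are $O(|\tau|^r)=o(\tau^2)$. So $\varphi_1$ changes by $\tau^2\kappa\theta_jq_{y_j}(u)+o(\tau^2)$. Stability gives $\ip{w}{q_{y_j}(u)}\ge0$, and Lemma~\ref{lem:quad}(ii) gives $\gap(x(y_j),w)=0$. Averaging over the active atoms, $\gap(\varphi_1,w)=0$.

\medskip\noindent\textbf{Case 2: $\eps>0$.}
We show in five steps that this case cannot occur.
\begin{enumerate}
\item \emph{At most $n+1$ atoms are active.} Varying $\nu_0$ alone, (S2) and (S4) give $\pi(\nu_0)=-w$. Now freeze everything except $s$, and write $\varphi_1=\Phi(\theta)$. Then
\begin{equation}\label{eq:concave}
\ip{w}{\Phi(\theta)}=(1-\eps)\sum_j\theta_j\ip{w}{\psi_j}-\frac\eps8\|\theta\|^2+\text{const}.
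\end{equation}
Suppose at least $n+2$ atoms are active. The $n+1$ linear equations $\sum_j\dot\theta_j=0$ and $D\Phi(\theta)[\dot\theta]=0$ then have a solution $\dot\theta\neq0$ supported on the active atoms. For small $\tau$, the line $\theta+\tau\dot\theta$ is the Hadamard square of a smooth curve through $s$. Along that curve $\varphi_1$ has zero velocity, and the second derivative of \eqref{eq:concave} is $-\eps\|\dot\theta\|^2/4<0$. This contradicts stability.

\item \emph{Some idle atom is well placed.} If $j$ is idle, the variables $(y_j,\nu_j)$ enter \eqref{eq:phi} only through $E_j$. By (S2) and Lemma~\ref{lem:steer}, $y_j=T_{l(j)}(w,\eps)$. By Step 1, every index $l$ belongs to some idle atom. So Lemma~\ref{lem:guess} provides an idle atom $j^\star$ with
\begin{equation}\label{eq:placed}
\gap(x(y_{j^\star}),w)<\eps .
\end{equation}

\item \emph{Every active atom is almost as good as $j^\star$.} Let $i$ be active. Apply (S3) to the transfer of all its weight to $j^\star$. By \eqref{eq:concave}, $(1-\eps)\ip{w}{\psi_{j^\star}-\psi_i}+\eps\theta_i/4\ge0$. Therefore
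\begin{equation}\label{eq:transfer}
\gap(\psi_i,w)\le\gap(\psi_{j^\star},w)+\eps .
\end{equation}

\item \emph{Every idle atom is at rest.} By \eqref{eq:small}, \eqref{eq:placed} and \eqref{eq:transfer}, each active atom has $\gap(\psi_i,w)\le\frac18+2\eps\le\frac14$. So $\ip{w}{\psi_i}\le-\frac34$, by \eqref{eq:norm}. Treating $\eps$ as an independent variable in \eqref{eq:phi} and using \eqref{eq:E}, we get
\[
\ip{w}{\partial_\eps\varphi_1}\ge\tfrac34-\tfrac18-\tfrac18>0 .
\]
For idle $j$, the variable $\zeta_j$ enters \eqref{eq:phi} only through $\eps$. The first condition of stability thus makes $\zeta_j$ a critical point of $\delta$, so $\zeta_j=\pm e$. The point $-e$ is a non-degenerate maximum of $\delta$, which the second condition excludes. Hence $\zeta_j=e$, and in particular $\psi_{j^\star}=x(y_{j^\star})$.

\item \emph{Contradiction.} Let $i$ be an atom of greatest depth. Then $\delta(\zeta_i)\ge4\eps>0$, so $i$ is active by Step 4. Combining \eqref{eq:depth}, \eqref{eq:transfer} and \eqref{eq:placed},
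\[
4\eps\le\delta(\zeta_i)\le\gap(\psi_i,w)\le\gap(x(y_{j^\star}),w)+\eps<2\eps .\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{A single sphere}

\begin{lemma}\label{lem:join}
Let $\varphi_1$ be a strongly benign map on $\Sp_{m_1}\times\dots\times\Sp_{m_\ell}$, where every $m_j\ge n$. Then there is a strongly benign map of the same regularity on a single sphere.
\end{lemma}

\begin{proof}
Put $m_0=n$, and consider the unit sphere of points $z=(z_0,\dots,z_\ell)$ with $z_j\in\R^{m_j+1}$. Write $t_j=\|z_j\|^2$ and $\hat z_j=z_j/\|z_j\|$. Then $t\in\Delta_{\ell+1}$. Let $\bar t$ be the barycenter of this simplex, and note that $\sigma(t):=1-\|t-\bar t\|^2$ lies in $(0,1]$.

Let $\iota(u)=e^{-1/u}$ for $u>0$ and $\iota(u)=0$ otherwise, and let $c_0=1/(3\ell+3)$. On the hyperplane $\sum_jt_j=1$ define
\[
\alpha=\frac{\iota(c_0^2-\|t-\bar t\|^2)}{\iota(c_0^2)},\qquad b_0=\iota(t_0-c_0),\qquad b_j=\iota(t_j-c_0)\,\iota(\|t-\bar t\|^2-c_0^2)\quad(j\ge1).
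\]
If $\|t-\bar t\|\le c_0$, then all $t_j\ge2c_0$, and $b_0>0$. Otherwise $b_j>0$ for an index $j$ with the largest $t_j$. So we may put $\beta_j=(1-\alpha)b_j/\sum_ib_i$. The functions $\alpha,\beta_0,\dots,\beta_\ell$ are nonnegative and sum to one, and $\alpha\beta_j=0$ for $j\ge1$. Define
\[
\varphi(z)=\sigma(t)\Bigl(\alpha(t)\,\varphi_1(\hat z_1,\dots,\hat z_\ell)+\sum_{j=0}^\ell\beta_j(t)\,\pi(\hat z_j)\Bigr)\in\cC .
\]
Every term involving $\hat z_j$ vanishes when $t_j<c_0$, so $\varphi$ is as regular as $\varphi_1$.

Let $z$ be $w$-stable, with $\|w\|=1$. First fix $t$. No variable $\hat z_j$ appears in two terms of positive weight. By (S2), (S4) and the hypothesis,
\begin{equation}\label{eq:terms}
\ip{w}{\varphi_1}=-h(w)\ \text{ if }\alpha(t)>0,\qquad\ip{w}{\pi(\hat z_j)}=-1\ \text{ if }\beta_j(t)>0 .
\end{equation}
Next fix the $\hat z_j$, choosing them arbitrarily where $z_j=0$, and restrict $\varphi$ to the points $(s_0\hat z_0,\dots,s_\ell\hat z_\ell)$ with $s\in\Sp_\ell$. Near $z$ this restriction has the form $\Phi(s\odot s)$. A nonnegative weight has zero gradient wherever it vanishes. So by \eqref{eq:terms}, the derivative of $\ip{w}{\Phi}$ at $t$ equals that of
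\[
-\sigma\cdot\bigl(1+(h(w)-1)\alpha\bigr).
\]
If $t\neq\bar t$, then in the direction $\bar t-t$ the derivative of $\sigma$ is positive and that of $\alpha$ is nonnegative. This contradicts (S3). Hence $t=\bar t$, where $\sigma=\alpha=1$, and \eqref{eq:terms} gives $\gap(\varphi(z),w)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
All the spheres in the domain of \eqref{eq:phi} have dimension at least $n$. Apply Lemma~\ref{lem:product}, Lemma~\ref{lem:join} and (S5).
\end{proof}

\section{Perturbed Riemannian Gradient Descent}
\label{sec:prgd}

Algorithms return only approximately stationary points, so we also want a quantitative form of benignness. The function $\rho$ above vanishes to infinite order, which makes it unsuitable for polynomial bounds. We can avoid this if finitely many derivatives suffice.

\begin{theorem}\label{thm:rate}
Suppose $\cC$ is semialgebraic and satisfies Theorem~\ref{thm:main}(b), and let $d\ge3$ be an integer. Then $\cC$ has a benign semialgebraic $C^d$ parametrization $\varphi$ by a sphere. Moreover, there are $K,\vartheta>0$ with the following property. If $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$ on $\cC$, then for every $z$, with $x=\varphi(z)$,
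\begin{equation}\label{eq:errorbound}
\gap(x,\nabla f(x))\le K\bigl(\|\grad g(z)\|+\lambda(\Hess g(z))\bigr)^{\vartheta}.
\end{equation}
\end{theorem}

\begin{proof}
Appendix~\ref{app:semialg} gives the changes that make the construction semialgebraic. Both $\gap(x,\nabla f(x))$ and $\|\grad g(z)\|+\lambda(\Hess g(z))$ are then continuous semialgebraic functions of the triple $(z,\nabla f(x),\nabla^2f(x))$. Consider them on the compact set of all triples $(z,w,H)$ with $H$ symmetric and $\|w\|,\|H\|\le1$. Every such triple comes from a quadratic $f$. Since $\varphi$ is benign, the first function vanishes wherever the second does. Now apply (A3).
\end{proof}

For a $C^3$ function $g$ on a sphere, \citet{CB} prove the following. With high probability, perturbed Riemannian gradient descent (PRGD) visits a point with $\|\grad g\|\le\epsilon$ and $\lambda(\Hess g)=O(\sqrt\epsilon)$ within $\widetilde O(\epsilon^{-2})$ iterations. Here $\widetilde O$ hides logarithmic factors and constants that depend on $g$. Substituting in \eqref{eq:errorbound} gives a rate for \eqref{Pa}.

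\begin{corollary}
In the setting of Theorem~\ref{thm:rate}, let $f$ be $C^3$. With high probability, PRGD applied to \eqref{Pb} visits, within $\widetilde O(\eta^{-4/\vartheta})$ iterations, a point $z$ whose image $x$ satisfies $\gap(x,\nabla f(x))\le\eta$. If $f$ is convex, then $f(x)-\min_{\cC}f\le\eta$.
\end{corollary}

\section{Extensions}
\label{sec:extensions}

Lemma~\ref{lem:necessary} and Theorem~\ref{thm:family} also apply to sets that are not semialgebraic. We use them to treat norm balls with arbitrary real exponents. Throughout, $n\ge2$, $1<p<\infty$ and $p'=p/(p-1)$. For $p\in\{1,\infty\}$ the $\ell_p$ ball and its nonnegative part are polytopes, and Corollary~\ref{cor:slater} applies. The proofs are in Appendix~\ref{app:lp}.

\subsection{The \texorpdfstring{$\ell_p$}{lp} norm ball}

\begin{theorem}\label{thm:lp}
Let $\cC$ be the unit $\ell_p$ ball of $\R^n$, or the unit Schatten $p$-norm ball of $\R^{n\times n}$. Then $\cC$ has a benign $C^2$ parametrization by a sphere, which can be taken $C^{2,1}$ if $p\ge6/5$ and $C^\infty$ if $p\ge4/3$. No manifold carries a benign $C^{2,1}$ parametrization if $p<6/5$, or a benign $C^4$ parametrization if $p<4/3$.
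\end{theorem}

The threshold has a simple source. Tilt the normal vector at a coordinate point of the ball by an angle $t$. The gap is about $|t|^{p'}$, while the violation of a certificate can be as small as $t^2$ but no smaller. So order $a$ is possible exactly when $p'\le2a$.

\subsection{The nonnegative part of the \texorpdfstring{$\ell_p$}{lp} norm ball}

\begin{theorem}\label{thm:lpplus}
The statement of Theorem~\ref{thm:lp} holds for $\cC=\{x\ge0:\|x\|_p\le1\}$, with $3/2$ in place of $6/5$ and $2$ in place of $4/3$.
\end{theorem}

Here the coordinate points are corners. At a corner the violation of a certificate grows linearly in the tilt, and the condition becomes $p'\le a$.

\section{Conclusion}

We characterized the compact convex semialgebraic sets that can be replaced by a sphere without creating spurious second-order stationary points. All obstructions are visible at individual points of the set, apart from a uniform bound on the size of the certificates. Once they are absent, one gets compactness, a spherical domain and arbitrary objectives with no further assumption, and four derivatives are as good as infinitely many. We have not determined how small the sphere can be, or when the map can be taken polynomial. We also leave open for which sets a parametrization by a sphere can deliver the second-order KKT conclusion that the Hadamard map delivers on the simplex.

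\appendix

\section{Proof of the Rules for Stable Points}
\label{app:calculus}

\begin{description}
\item[(S1)] Let $\xi=\varphi\circ\gamma$ and $w=\nabla f(\varphi(z))$. At $\tau=0$ we have $(f\circ\xi)'=\ip{w}{\xi'}$ and $(f\circ\xi)''=\ip{w}{\xi''}+\ip{\xi'}{\nabla^2f\,\xi'}$. The last term vanishes when $\xi'=0$.

\item[(S2)] A curve in a submanifold is a curve in $\cM$. The other two operations multiply $\xi'$ and $\xi''$ by a common positive constant.

\item[(S3)] Let $[s(\tau)]_j=\sign([s]_j)\sqrt{\theta_j+\tau^2(\theta'_j-\theta_j)}$ if $\theta_j>0$, and $[s(\tau)]_j=\tau\sqrt{\theta'_j}$ otherwise. This curve is smooth near $\tau=0$ and lies on the sphere. Its image $\Phi(\theta+\tau^2(\theta'-\theta))$ has zero velocity and acceleration $2D\Phi(\theta)[\theta'-\theta]$.

\item[(S4)] The critical points of $\ip{w}{\pi}$ are $(\pm w,0)$. The curve $(w\cos\tau,\sin\tau,0,\dots,0)$ passes through $(w,0)$, and its image has zero velocity and acceleration $-w$.

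\item[(S5)] The KKT conclusion follows from (S1), and is trivial where $\nabla f=0$. For surjectivity, fix $x_0\in\cC$ and let $z$ minimize $\|\varphi(z)-x_0\|^2$ over the compact manifold. Then $\varphi(z)$ is a KKT point of the convex function $\|x-x_0\|^2$ on $\cC$, so $\varphi(z)=x_0$. \qed
\end{description}

\section{The Semialgebraic Construction}
\label{app:semialg}

Here $a=2$, so $\delta$ is a polynomial. The proofs of Lemmas~\ref{lem:steer}, \ref{lem:product} and \ref{lem:join} use only two derivatives. It therefore suffices to make four choices semialgebraic and $C^d$.

\paragraph{The family}
In Lemma~\ref{lem:glue}, replace (A4) by the Yomdin--Gromov parametrization theorem \citep[Section 2]{PW}. It states that a bounded semialgebraic set is a finite union of images of open cubes under semialgebraic maps with bounded derivatives up to order $d+1$. These maps extend to $C^d$ maps on the closed cubes, and the extensions stay in our compact set. Adding dummy variables, we may assume the cubes have a common dimension. A closed cube is a polynomial image of a torus, so we may take $Y_0$ to be a disjoint union of tori. Embed it algebraically in $Y\setminus\{y_\infty\}$. In Lemma~\ref{lem:quad}, use the nearest-point retraction and $\chi=\max\{0,1-K\dist(\cdot,Y_0)^2\}^{d+1}$ with $K$ large.

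\paragraph{The maps $T_l$}
By (A1), select $y(w)\in Y_0$ with $\gap(x(y(w)),w)=0$, continuously on each cell $W$ of a finite partition of $\R^n$. Regard $y(w)$ as a point of $\R^m\cong Y\setminus\{y_\infty\}$. By (A2), extend $y|_W$ to the open set $\R^n\setminus(\overline W\setminus W)$. The pairs $(w,\eps)$ at which this extension has gap less than $\eps$ form an open semialgebraic set containing $W\times(0,\infty)$.

Shrink this finite open cover of $\R^n\times(0,\infty)$ to a closed semialgebraic cover $\{F_W\}$ \citep[Chapter 6]{vdD}. Extend each map from $F_W$ to $\R^n\times(0,\infty)$ by (A2). Efroymson's theorem \citep[Section 8.8]{BCR} approximates a continuous semialgebraic map on this domain by a smooth semialgebraic one, within any positive continuous semialgebraic tolerance. Choose the tolerance so that the strict inequality persists on $F_W$. This gives Lemma~\ref{lem:guess} with one map for each cell. We use $n+2$ atoms for each map, which is all that Lemma~\ref{lem:product} requires.

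\paragraph{The amplitude $\rho$}
The maximum over $(y,\nu)$ of any derivative of $\Gamma_l$ is a continuous semialgebraic function of $\eps\in(0,1]$, so it is bounded by a constant times a power of $1/\eps$. Hence $\rho(\eps)=c\,\eps^L$, with $L$ large and then $c$ small, makes every $E_j$ of class $C^d$ and gives \eqref{eq:E}.

\paragraph{The cutoff}
In Lemma~\ref{lem:join}, take $\iota(u)=\max\{0,u\}^{d+1}$. \qed

\section{Proofs for the Norm Balls}
\label{app:lp}

\subsection{Lower bounds on the violation}

\begin{lemma}\label{lem:lower}
Let $Q$ be a certificate at $x$.
\begin{enumerate}
\item Suppose $w_0\in\cN(x)$ and $w_0+tw_1\notin\cN(x)$ for all $t\ne0$. Then $\lambda(Q(w_0+tw_1))\ge ct^2$ for all small $t$ of at least one sign.
\item Suppose $\cN(x)$ has nonempty interior. Then $\lambda(Q(w))\ge c\dist(w,\cN(x))$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
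\item Let $A=Q(w_0)\succeq0$ and $B=Q(w_1)$. If $B$ vanished on $\ker A$, then $A+tB\succeq0$ for small $t$, contrary to the hypothesis. So there is a unit vector $u$ with $Au=0$ and $v:=Bu\neq0$. For $\xi=u-\sigma tv$,
\[
\xi^\top(A+tB)\xi=t\,u^\top Bu-t^2\bigl(2\sigma\|v\|^2-\sigma^2v^\top Av\bigr)+O(t^3).
\]
Fix $\sigma>0$ so small that the bracket is positive, and choose the sign of $t$ so that $t\,u^\top Bu\le0$.

\item Let $w_0$ be an interior point of $\cN(x)$. For every $w$ we have $Q(w_0)\pm tQ(w)\succeq0$ for small $t$, so $Q(w)$ vanishes on $\ker Q(w_0)$. On the orthogonal complement of this kernel, $Q(w_0)\succeq cI$. Hence $w+c^{-1}\lambda(Q(w))\,w_0\in\cN(x)$. \qedhere
\end{enumerate}
\end{proof}

\subsection{The \texorpdfstring{$\ell_p$}{lp} norm ball: Proof of Theorem~\ref{thm:lp}}

We show that a certificate of order $a$ at $-e_1$ forces $p'\le2a$, and that a smooth family of order $a$ exists when $p'\le2a$. The theorem then follows from Lemma~\ref{lem:necessary} and Theorem~\ref{thm:family}, because $p'\le4$ means $p\ge4/3$ and $p'\le6$ means $p\ge6/5$.

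\paragraph{Necessity}
For $t\neq0$,
\[
0<\gap(-e_1,e_1+te_2)=(1+|t|^{p'})^{1/p'}-1\le|t|^{p'} .
\]
By Lemma~\ref{lem:lower}(1), order $a$ gives $|t|^{2a}\le K|t|^{p'}$ for arbitrarily small $t$. So $p'\le2a$. For the Schatten ball, use the corresponding diagonal matrices.

\paragraph{Sufficiency}
Let $b=\max\{2,p'\}\le2a$. For $\|x\|_p=1$, let $J$ be the unique vector with $\|J\|_{p'}=\ip{J}{x}=1$. The $\ell_{p'}$ and Schatten $p'$-norms are uniformly convex of power type $b$ \citep{BCL}. That is, $1-\|(u+J)/2\|_{p'}\ge c\|u-J\|_{p'}^b$ whenever $\|u\|_{p'}=1$. Since $\ip{u+J}{x}\le\|u+J\|_{p'}$, it follows that
\begin{equation}\label{eq:uc}
1-\ip{u}{x}\ge c\|u-J\|^b\qquad\text{whenever }\|u\|_{p'}=1,
\end{equation}
with $c$ independent of $x$. Let $\nu=-J/\|J\|$, so that $\cN(x)$ is the ray through $\nu$. For unit $w$, taking $u=-w/\|w\|_{p'}$ in \eqref{eq:uc} gives $\gap(x,w)\ge c\|w-\nu\|^b$. Write $w^\perp=w-\ip{w}{\nu}\nu$ and define
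\[
Q_x(w)=\begin{bmatrix}\ip{w}{\nu}I&w^\perp\\(w^\perp)^\top&0\end{bmatrix}.
\]
This matrix is positive semidefinite exactly on $\cN(x)$. Let $\|w\|=1$. If $\ip{w}{\nu}\ge\frac12$, then $\lambda(Q_x(w))\le\|w^\perp\|^2/\ip{w}{\nu}\le2\|w-\nu\|^2$. Otherwise $\lambda(Q_x(w))\le2\le2\|w-\nu\|^2$. Since $b\le2a$, a fixed multiple of $Q_x$ has order $a$.

It remains to parametrize the pairs $(x,J)$ smoothly. For $y\in\Sp_{n-1}$, let $x(y)$ and $J(y)$ be the vectors with entries
\begin{equation}\label{eq:flat}
\sign([y]_i)\,e^{-1/|[y]_i|}\qquad\text{and}\qquad\sign([y]_i)\,e^{-(p-1)/|[y]_i|},
\end{equation}
normalized in $\ell_p$ and $\ell_{p'}$ respectively. Both are smooth in $y$, and $J(y)$ is the vector $J$ belonging to $x(y)$. Every $x$ with $\|x\|_p=1$ occurs. Indeed, choose $y\in\R^n$ so that the first vector in \eqref{eq:flat} equals $tx$. Then $\|y\|$ increases continuously from $0$ to $\infty$ as $t$ runs over $(0,1/\|x\|_\infty)$, so it takes the value $1$. For the Schatten ball, use $U\diag(x(y))V^\top$ and $U\diag(J(y))V^\top$, with $U$ and $V$ ranging over the orthogonal group. \qed

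\subsection{The nonnegative part: Proof of Theorem~\ref{thm:lpplus}}

As above, it is enough to show that order $a$ is possible exactly when $p'\le a$. Write $v=\max\{-w,0\}$, taken entrywise. For $x\in\cC$,
\begin{equation}\label{eq:gapplus}
\gap(x,w)=\|v\|_{p'}+\ip{w}{x}\ge\|v\|_{p'}-\ip{v}{x}.
\end{equation}

\paragraph{Necessity}
The cone $\cN(e_1)=\{w:[w]_1\le0,\ [w]_i\ge0\text{ for }i\ge2\}$ has nonempty interior. For $t>0$, the vector $w=-e_1-te_2$ is at distance $t$ from it, and $\gap(e_1,w)\le t^{p'}$. By Lemma~\ref{lem:lower}(2), order $a$ forces $p'\le a$.

\paragraph{Sufficiency}
Now $b=\max\{2,p'\}\le a$. For $x\ge0$ with $\|x\|_p=1$, take $J\ge0$ as before and put
\[
Q_x(w)=\diag\bigl(w-\ip{w}{x}J,\ -\ip{w}{x}\bigr).
\]
If $Q_x(w)\succeq0$, then every $x'\in\cC$ satisfies $\ip{w}{x'}\ge\ip{w}{x}\ip{J}{x'}\ge\ip{w}{x}$, so $w\in\cN(x)$. Next let $\|w\|=1$ and $\mu=\gap(x,w)$. By \eqref{eq:gapplus},
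\[
-\ip{w}{x}\ge-\mu,\qquad w-\ip{w}{x}J\ge\bigl(\|v\|_{p'}J-v\bigr)-\mu J .
\]
By \eqref{eq:uc} and \eqref{eq:gapplus}, the vector $\|v\|_{p'}J-v$ has norm at most $K\mu^{1/b}$. Hence $\lambda(Q_x(w))\le K\mu^{1/a}$, and a fixed multiple of $Q_x$ is a certificate of order $a$. At the origin use $Q_0(w)=\diag(w,0)$, for which $\lambda(Q_0(w))=\|v\|_\infty\le\gap(0,w)$.

Let $Y$ consist of two copies of $\Sp_{n-1}$. On the first use \eqref{eq:flat} without the signs. On the second use the constant pair $(0,Q_0)$. After rescaling, this is a smooth family of order $a$. \qed

\end{document}
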